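# How thin can a swarm without brakes be? The corridor width of constant-speed circular formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely $N$ unicycles with constant but different speeds can orbit a convex path forever without collisions. The collision radius is $1$, the speeds lie in $[1,1+\sigma]$ with $\sigma\le1$, and the turn rates are at most $1/R$ with $R$ large. The path has length $L\ge\sqrt N$ and radius of curvature at least $R\log^2R$, and the initial states may be chosen. For the worst speeds, the narrowest safe corridor has width

$$1+\frac NL+\min\Big\{\Big(\frac{\sigma N\sqrt R}{L}\Big)^{1/2},\ \Big(\frac{\sigma^2R^{3/2}}{L}\Big)^{1/3}\Big\},$$

up to factors $R^{o(1)}$. The upper bound uses an offline assignment of slots, after which each robot needs only a common clock and its own position. The lower bound holds for every controller, and it follows from the three-dimensional Kakeya theorem of Wang and Zahl.

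## I. Introduction

Fixed-wing aircraft cannot stop to let each other pass. When they share a narrow closed route at different speeds, they must keep overtaking, and overtaking needs room. Bautista and García de Marina [1] posed the problem of sustaining such a *tornado*: a dense swarm of constant-speed unicycles must orbit a convex path with no collisions, bounded turn rates and bounded path error. They proposed a barrier-function controller in which every overtake is on the outside. Their path error is not quantified, and some bound is always available, since one lane per robot gives error $O(N)$. Whether a tornado can be dense depends on how small this error can be made.

Circular motion with nonidentical speeds is studied in [2]. Progress along a path can be regulated at constant speed by changing level sets [3] or by oscillating around the path [4], an idea that we use. Recent work gives safety-oriented vector fields [5] and planners [6] for constant-speed fleets with bounded curvature. Fundamental limits are known for other tasks, such as conflict-free transfers [7] and flight through random obstacles [8]. To our knowledge, the width that an overtaking swarm needs has not been determined.

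In this paper, we determine it up to factors $R^{o(1)}$, for large turning radius $R$, paths with radius of curvature at least $R\log^2R$, worst-case speeds and designed initial states. The answer has a plateau. For speeds in $[1,2]$ and $L=R^{1+o(1)}$, the width grows like $\sqrt N$ from $N\approx R^{1/2}$ until it reaches $R^{1/6}$. It stays there from $N\approx R^{5/6}$ to $N\approx R^{7/6}$. Beyond that point, the swarm needs essentially no more room than parked robots. Overtaking on the outside attains the optimal exponent for $N\le R^{5/6}$ and for $N\ge R^{5/4}$. In between, we use a maneuver that passes two full lanes of traffic through each other.

For the lower bound, we regard short pieces of trajectories as tubes in space-time. A controller could try to save room by weaving these tubes. The Kakeya theorem [9], [10] shows that weaving saves almost nothing.

Section II formulates the problem. Section III constructs the formations. Section IV proves the lower bound and assembles the main theorem, and Section V concludes.

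## II. Preliminaries and problem formulation

### A. Notation and the unicycle model

Robot $i\in\{1,\dots,N\}$ obeys

$$\dot p_i=s_i(\cos\theta_i,\sin\theta_i),\qquad \dot\theta_i=\omega_i,\qquad|\omega_i|\le1/R, \tag{1}$$

with measurable input $\omega_i$ and constant speed $s_i\in[1,1+\sigma]$, where $0<\sigma\le1$. We write $\Lambda=\log R$ and $\tau=\sqrt R$. Moving sideways by one unit takes time of order $\tau$. The letters $c,C$ denote positive absolute constants, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$.

**Assumption 1.** The number $R$ exceeds a sufficiently large absolute constant. The path $\mathcal P$ is a smooth closed convex curve of length $L$ and curvature at most $1/(R\Lambda^2)$.

This assumption is in force throughout. It implies $L\ge2\pi R\Lambda^2$.

### B. Path coordinates

A *base curve* $\Gamma$ is $\mathcal P$ or one of its outer parallel curves. Its length $L_\Gamma$ is at least $L$, and its curvature $\kappa$ obeys the same bound. Let $x$ be clockwise arc length on $\Gamma$, let $d(x,x')$ be arc distance, and let $y$ be the outward offset. By Blaschke's rolling theorem, these coordinates are valid for $y\ge-R$, and points of $\Gamma$ at arc distance at least $3$ are more than $1$ apart. Projection onto a convex set and distance to it are 1-Lipschitz. Hence

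$$\|p-p'\|>1\quad\text{if } y,y'\ge0\text{ and either } d(x,x')\ge3\text{ or }|y-y'|\ge2. \tag{2}$$

If $\psi$ is the heading relative to the tangent, then (1) reads

$$\dot x=\frac{s\cos\psi}{1+\kappa y},\qquad\dot y=s\sin\psi,\qquad\dot\psi=\omega+\kappa\dot x. \tag{3}$$

Any $C^{1,1}$ profile $y(t)\ge0$ with $|\dot y|\le1/2$ and $|\ddot y|\le1/(2R)$ is therefore flown by the admissible input

$$\omega=\ddot y/\sqrt{s^2-\dot y^2}-\kappa\dot x. \tag{4}$$

Along such a profile, the robot loses ground at the rate

$$\dot y^2/4\ \le\ s-\dot x\ \le\ \dot y^2+2y/(R\Lambda^2). \tag{5}$$

### C. The Kakeya theorem

A $\rho$-tube is the $\rho$-neighborhood of a unit segment in $\mathbb R^3$. Two such tubes are *essentially distinct* if they share at most half their volume. We use the following case of [9, Corollary 1.10].

**Theorem (Wang–Zahl).** *Let $\varepsilon>0$ and let $\rho$ be sufficiently small. Consider $J$ essentially distinct $\rho$-tubes in the unit ball, such that every convex set $V$ contains at most $m|V|\rho^{-2}$ of them. Then their union has volume at least $c\rho^{2+\varepsilon}J/m$.*

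### D. Problem formulation

**Definition 1.** A motion is *safe* if $\|p_i(t)-p_j(t)\|>1$ for all $i\ne j$ and $t\ge0$. For speeds $s=(s_1,\dots,s_N)$, let $W(s)$ be the infimum of the $w$ for which some safe solution of (1) eventually keeps every robot within distance $w$ of $\mathcal P$.

**Problem 1.** Determine $W=\sup_sW(s)$, where $s\in[1,1+\sigma]^N$.

The answer involves the quantities

$$\Phi=\min\Big\{\Big(\frac{\sigma N\tau}{L}\Big)^{1/2},\Big(\frac{\sigma^2R\tau}{L}\Big)^{1/3}\Big\}\le R^{1/6},\qquad\Psi=\Big(\frac{\sigma\tau\min\{N,\sigma R\}}{L}\Big)^{1/2}.$$

## III. Collision avoidance methodology

Set

$$H=\lceil8\Lambda\rceil,\qquad T_0=\tau\Lambda,\qquad T=4H^2T_0.$$

A profile is *gentle* if $|\dot y|\le C_0/T_0$ and $|\ddot y|\le C_0/T_0^2$. Here $C_0$ is an absolute constant large enough for the maneuvers below, fixed before the threshold in Assumption 1.

Fix a smooth nondecreasing $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. A *shift* from $y^0$ to $y^1$ is the profile $(1-\chi)y^0+\chi y^1$, with $\chi$ rescaled to the time available. For $D\ge1$, a shift by $O(D)$ that lasts at least $DT_0$ is gentle. Simultaneous shifts preserve any lower bound on $y_i-y_j$ that holds at both ends.

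### A. Keeping a slot without brakes

A *slot* is a point $X(t)=X(0)+ut$ moving on a base curve. A *meander* of amplitude $A$ consists of whole periods of

$$m(t)=\tfrac A2\big(1-\cos(t/\sqrt{2AR})\big),$$

extended by zero. A robot can hold its slot with one binary decision per cycle, as in sigma-delta modulation.

**Lemma 1.** *Let $A\ge1$, $\delta=A/(400R)$ and $s-u\in[\delta,3\delta]$. Divide time into cycles of length $\Theta\le R/(4A)$. At the start of each cycle, the robot sets $z=1$ if $x>X$ and $z=0$ otherwise. It then flies $y=\hat y+zm$. Here $m$ is a meander of amplitude $A$ filling at least half of the cycle, and $\hat y\in[0,202HA]$ is a gentle profile that may depend on $z$. If $x(0)=X(0)$, then the motion is admissible and $|x-X|\le1/2$ for all time.*

*Proof.* We have $|\ddot m|\le1/(4R)$ and $\dot m^2\le A/(8R)$, with $A\le R/4$. Thus $|\ddot y|\le1/(3R)$ and $|\dot y|\le1/2$, so (4) applies.

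If $z=0$, then (5) gives $0\le s-\dot x\le CA/(R\Lambda)\le\delta$. If $z=1$, it gives $0\le s-\dot x\le A/R$. In the latter case, the mean of $\dot m^2$ over the cycle is at least $A/(32R)$. Since $|\dot{\hat y}|\le C_0/(\tau\Lambda)$, the mean of $\dot y^2$ is at least $A/(33R)$. The mean of $s-\dot x$ is then at least $A/(132R)\ge3\delta$.

Hence $x-X$ varies by at most $A\Theta/R\le1/4$ within a cycle. Its net change is nonnegative if $z=0$ and nonpositive if $z=1$. By induction, $|x-X|\le1/4$ at the ends of all cycles. ∎

Two robots on the same base curve are *close* when their slots are at arc distance less than $5$. By (2) and Lemma 1, safety on a base curve reduces to

$$|y_i-y_j|\ge2\quad\text{whenever } i\text{ and }j\text{ are close}. \tag{6}$$

### B. Platoons, groups and levels

Given an integer $B\ge1$ and a tolerance $\Delta\ge1/(400R)$, put

$$\beta=\sigma/B,\qquad\ell=\lceil\max\{\beta T,L/R\}\rceil,\qquad n=\lfloor HL/(300\ell)\rfloor.$$

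Note that $\ell\le\beta T+2L/R$ and $n\ge HL/(600\ell)$.

Divide $[1,1+\sigma]$ into $B$ *bands* of length $\beta$, and each band into $\lceil\beta/\Delta\rceil$ equal intervals. List the robots of each interval by speed, and cut the list into *platoons* of $\ell$ robots, the last possibly smaller. The *spread* of a platoon is the difference between its extreme speeds. Finally, divide the platoons of each band into *groups* of $n$, the last possibly smaller.

With $K=\min\{N,\sigma/\Delta\}\le400R$, there are at most $N/\ell+B+K$ platoons. The number $Q$ of groups is at most $2B+600(N+K\ell)/(HL)$, so

$$HQ\le C\Big(HB+\frac NL+\frac{\sigma KT}{BL}\Big). \tag{7}$$

Each group will be assigned a base curve. Each base curve will have an amplitude $A$ such that all its platoons have spread at most $\delta=A/(400R)$.

The *nominal speed* $u$ of a platoon is the largest multiple of $R^{-2}$ that is at most its lowest speed minus $\delta$. Its members then satisfy $s-u\in[\delta,3\delta]$. They receive distinct slots $\phi+ut+5k$ with $0\le k<\ell$, where the *phase* $\phi$ is still to be chosen. Members of one platoon are never close.

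For each group, define a graph $G(t)$ on its platoons. Two platoons are adjacent if their points $\phi+ut$ are within $9\ell$ modulo $L'$, where $L'=L_\Gamma/\lfloor L_\Gamma/L\rfloor\in[L,2L)$. Nominal speeds in a group differ by at most $\beta+R^{-2}$, so relative positions change by at most $2\ell$ in time $T$. This gives the following property.

**(P)** If two robots of a group are close at time $t$, their platoons are adjacent in $G(t')$ whenever $|t'-t|\le T$.

Order the platoons by speed, breaking ties by list order. The *level* of a platoon in a graph is the number of vertices of the longest increasing path ending at it. Of two adjacent platoons, the later one has the higher level. We write $v(t)$ for the level in $G(t)$.

The next proof is the classical first-moment bound for increasing subsequences [11]. Rounding the nominal speeds makes it valid for all time.

**Lemma 2.** *The phases can be chosen so that, for all $t,t'$, every level in $G(t)\cup G(t')$ is at most $H$.*

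*Proof.* Take independent uniform phases modulo $L'$. The positions have period $L'R^2$. Cover one period by a grid of spacing $\ell$, which has at most $3R^3$ points. Rounding $t$ and $t'$ to the grid changes relative positions by at most $\ell$. It therefore suffices to treat grid times, with threshold $10\ell$.

Along a fixed sequence of distinct platoons, the successive phase differences are independent and uniform. Each successive pair is adjacent at one of the two times with probability at most $40\ell/L$. Summed over pairs of grid times, the expected number of increasing paths with $H+1$ vertices is at most

$$9R^6\,n\Big(\frac{en}{H}\cdot\frac{40\ell}{L}\Big)^H\le9R^6\cdot HR\cdot e^{-H}<1.$$

Some choice of phases has no such path. ∎

We use these phases from now on.

### C. Overtaking on the outside

**Proposition 1.** *For any speeds, there is a safe clockwise motion outside $\mathcal P$ that stays within distance*

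$$C\big(N/L+\Lambda^2(1+\Psi)\big)$$

*of $\mathcal P$. Whenever two robots lie on the same outward normal of $\mathcal P$, the outer one is at least as fast as the inner one.*

*Proof.* Take $A=1$, $\Delta=1/(400R)$ and $B=\lceil\Lambda\Psi\rceil$. Form the groups from consecutive platoons. In order of speed, assign them the base curves at offsets $0,3H,6H,\dots$.

Use cycles of length $T$. During $[kT,(k+1)T]$, let $\hat y$ shift from $3v(kT)$ to $3v((k+1)T)$. A meander period is shorter than $T/2$, so Lemma 1 applies.

If two robots are close during a cycle, (P) shows that the later platoon has the higher level at both ends. Its $\hat y$ is thus larger by at least $3$ throughout, and its $y$ by at least $2$. This proves (6) and the ordering within a group. Since $3\le y\le3H+1$, different groups are separated and correctly ordered too. The path error is at most $3HQ+1$, and (7) gives the claim. ∎

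### D. Passing lanes through each other

In Proposition 1, a platoon can only absorb speed differences of order $1/R$. Wider meanders absorb more, so fewer platoons are needed. To afford them, many groups must share the meandering room. The robots that are ahead of their slots must therefore cross the other traffic and gather.

A lane may have no usable gaps. The next maneuver needs none: it cuts two lanes into slightly tilted, interleaved pieces that slide past each other.

**Lemma 3.** *Two families $F,F'$ occupy the lanes $y_0-50$ and $y_0+50$. Their nominal speeds lie in two intervals of length at most $\mu$ whose distance is $\mu\in[R^{-1/4},1]$. Suppose that no two robots of the same family are close during a time interval of length $3T_0$. Then the families can exchange lanes in that interval, by gentle profiles that stay in $[y_0-50,y_0+50]$, start and end at rest, and satisfy (6).*

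*Proof.* Take $y_0=0$ and $t\in[-T_0,2T_0]$. Let $\bar u$ be the midpoint of the gap between the speed intervals. Since $\mu T_0\le L/6$, we can choose $\alpha\in(6/L_\Gamma)\mathbb Z$ with

$$16\le|\alpha|\mu T_0\le17$$

and with $\alpha(u-\bar u)>0$ on $F$. Note that $|\alpha|\le1/5$, and that $\alpha X$ is well defined modulo $6$ on $\Gamma$.

Define affine functions $f_i$ by

$$\begin{aligned}
f_i(t)&\equiv\alpha(X_i(t)-\bar ut)&&\pmod 6,& f_i(0)&\in(-7,-1],&& i\in F,\\
f_i(t)&\equiv\alpha(X_i(t)-\bar ut)+3&&\pmod 6,& f_i(0)&\in[1,7),&& i\in F'.
\end{aligned}$$

They increase on $F$ and decrease on $F'$, at rates between $8/T_0$ and $25.5/T_0$. On $F$, we thus have $f_i\in[-50,-1]$ for $t\le0$ and $f_i\in[1,50]$ for $t\ge T_0$. On $F'$ the signs are reversed.

During $[-T_0,0]$, each robot uses $\chi$ to blend from its old lane to $f_i(t)$. During $[0,T_0]$, it flies $f_i(t)$. During $[T_0,2T_0]$, it blends from $f_i(t)$ to its new lane. These profiles are gentle.

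In the first and last stages, the families lie on opposite sides of $(-1,1)$. In the middle stage, close robots $i\in F$ and $j\in F'$ satisfy $y_i-y_j\in3+6\mathbb Z+[-1,1]$. So (6) holds throughout. ∎

For the rest of this construction, suppose that $\sigma^2R\tau/L>1$, and take

$$B=\lceil(\sigma^2R\tau/L)^{1/3}\rceil,\qquad\Delta=B/R.$$

Since $L\ge8R$, we have $B^3\le\sigma^2\tau$. Consequently $B\le R^{1/6}$ and $\beta\ge R^{-1/4}$.

A *layer* is a set of groups from distinct bands whose indices are congruent modulo $3$. We give it a single base curve. For two of its groups, the nominal speeds lie in intervals of length $\beta+R^{-2}$ at distance at least $2\beta-R^{-2}$. They therefore meet the speed hypothesis of Lemma 3.

**Lemma 4.** *Consider a layer of $q$ groups whose platoons have spread at most $a/R$, with $a\le B$. Put $A=\lceil400a\rceil+qH$. The layer can fly safely forever in $100\le y\le202HA$.*

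*Proof.* For $0\le j<2qH$, let *strip* $j$ consist of the lanes $y=100(jH+v)$, $1\le v\le H$. Time is divided into *steps* of length $T$. At each time $t$ between steps, every robot will occupy lane $v(t)$ of its current strip.

A cycle $[t_k,t_{k+1}]$ starts and ends with group $g\in\{0,\dots,q-1\}$ in strip $2gH$. During the cycle, a robot belongs to the *block* $(g,h,z)$. Here $z$ is its decision from Lemma 1, and $h\le H$ is its level in $G(t_k)\cup G(t_{k+1})$. We retain empty blocks, so no robot's profile depends on the decisions of the others. The cycle has five stages.

*1) Split (one step).* Block $(g,h,z)$ shifts to strip $2gH+2(h-1)+z$. Different groups keep their order. If two robots of a group are close during this step, their platoons are adjacent in $G(t_k)$. The later platoon has both the larger $v(t_k)$ and the larger $h$. It is outside at both ends of the shift, so (6) holds.

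*2) Sort ($2qH$ steps).* The blocks are now in lexicographic order of $(g,h,z)$. We bring them into lexicographic order of $(h,z,g)$ by odd-even transposition sort [12]. This takes $2qH$ rounds, each exchanging disjoint adjacent pairs that are out of order. Blocks of the same group have the same relative position in both orders, so they are never exchanged.

Each round takes one step. In its first $3H^2T_0$ time units, each pair of blocks is exchanged by $H^2$ swaps of adjacent lanes. Robots sharing a lane have the same group and the same level at the start of the step. By (P), they are not close during the step, so Lemma 3 applies.

In the remaining time, the robots shift to their new levels within their strips. This is safe, since by (P) the levels of close robots are ordered in the same way at both ends of the step. We make this level update in every subsequent step except the last.

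*3) Open ($A$ steps).* The blocks with the same $(h,z)$ now form a *zone* of consecutive strips. Number the zones $0,\dots,2H-1$, and shift zone $j$ outward by $jA$.

*4) Meander ($10A$ steps).* All zones with $z=1$ add the same meander of amplitude $A$, using the room just opened. Its period is at most $AT$, so whole periods fill at least $9A$ steps. In stages 3 and 4, each zone moves as a whole apart from the level updates, and different zones stay separated.

*5) Return.* Close the gaps in $A$ steps, and undo the exchanges in $2qH$ steps as in stage 2. In one last step, shift each group to its home strip. Robots of a group that are close during this step are adjacent in $G(t_{k+1})$. Hence $h$ and $v(t_{k+1})$ order them in the same way, and (6) holds.

The cycle has $2(1+2qH+A)+10A\le18A$ steps, so the meander fills at least half of it. All other motion is gentle, and $y\le200qH^2+2HA\le202HA$. Since $q\le B$, we have $A\le C\Lambda R^{1/6}$, and

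$$A\Theta\le18A^2T\le C\Lambda^5R^{5/6}\le R/4.$$

Finally, the spreads are at most $a/R\le\delta$. Lemma 1 therefore applies. ∎

**Proposition 2.** *For any speeds, $W(s)\le C\big(\Lambda N/L+\Lambda^4(1+\Phi)\big)$.*

*Proof.* If the first term attains the minimum in $\Phi$, then $\Psi\le\Phi$. If $\sigma^2R\tau/L\le1$, then $\Psi\le1$. Proposition 1 covers both cases. Otherwise, we use the parameters above, and $B\le2\Phi$. By (7),

$$HQ\le C(N/L+B\Lambda^3).$$

Within each band, list the platoons by decreasing spread, and form the groups in that order. For each $j$, the $j$-th groups of all the bands form at most three layers.

The spreads in a band sum to at most $\beta$. For $j\ge2$, the spreads in its $j$-th group are thus at most $\beta/((j-1)n)$. Moreover,

$$\frac{R\beta}{n}\le\frac{600}{H}\Big(2\beta+\frac{\sigma^2RT}{B^2L}\Big)\le CB\Lambda^2.$$

So the layers of index $j$ satisfy Lemma 4 with $a=\min\{B,CB\Lambda^2/j\}$. These values sum to at most $CB\Lambda^3$ over $j\le R$, and each is at most $1$ for $j>R$.

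Stack the nonempty layers, placing each base curve $202HA$ beyond the previous one, where $A$ is the previous amplitude. The total width is at most

$$CH(B\Lambda^3+HQ)\le C(\Lambda N/L+\Lambda^4B).\qquad∎$$

**Remark 1 (Information).** Groups and phases are assigned offline. In flight, a robot computes its profile from this data, a common clock and its own bit $z$, and applies (4). It neither senses nor communicates with other robots. Removing any robots leaves the rest safe.

## IV. Limits of collision avoidance

A *line* is a pair $(x(t),y(t))$ of affine functions. Its *tube* is

$$\{(X,Y,t):\ 0\le t\le1,\ |X-x(t)|\le1,\ |Y-y(t)|\le1\}.$$

For affine $f$, write $\|f\|=\max\{|f(0)|,|f(1)|\}$. We consider finite families in which distinct lines satisfy:

- **(a)** $\|x-x'\|\ge1$;
- **(b)** if $x(t)=x'(t)$ for some $t\in[-1,2]$, then $|y(t)-y'(t)|\ge10$.

Condition (b) requires clearance at each overtake, but allows passing on either side. We first restate the Kakeya theorem in these coordinates.

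**Lemma 5.** *Let $J$ lines satisfy (a) and $\|x\|,\|y\|\le b$, with $b\ge1$. If every convex set $V$ contains at most $m|V|$ of their tubes, then the union of the tubes has volume at least $c_\varepsilon b^{-\varepsilon}J/m$.*

*Proof.* Enlarging $b$ by a factor depending on $\varepsilon$, we may assume that it is large. By (a), we can retain $cJ$ lines with $\|x-x'\|\ge100$. Apply the map

$$(X,Y,t)\mapsto\big(X/(100b),\ Y/(100b),\ \tfrac32(t-\tfrac12)\big).$$

Each image tube contains a concentric $\rho$-tube with $\rho=1/(200b)$, and is contained in a bounded dilate of it. The $\rho$-tubes lie in the unit ball. They are essentially distinct, because two retained tubes overlap for a time of at most $4/98$.

If a convex set $V$ contains some of the $\rho$-tubes, then $V+C(V-V)$ contains the corresponding image tubes and has volume $O(|V|)$. Thus $V$ contains at most $Cm|V|\rho^{-2}$ of them. Apply the Wang–Zahl theorem and undo the scaling. ∎

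The next lemma is the core of the lower bound. Passing to a box of maximal density is a device borrowed from [9], [10].

**Lemma 6.** *Let $0<\varepsilon<1$ and $\xi,b\ge1$. A family satisfying (a) and (b) has at most $C_\varepsilon\xi^{1+\varepsilon}b$ lines with $\|x\|\le\xi$ and $\|y\|\le b$.*

*Proof.* A *$(\xi,b)$-box* is a set of lines of the form

$$\|x-x_0\|\le\xi,\qquad\|y-ax-y_0\|\le b,$$

where $a\in\mathbb R$ and $x_0,y_0$ are affine. Let $D$ be the supremum, over all boxes with $\xi,b\ge1$, of the number of our lines in the box divided by $\xi^{1+\varepsilon}b$. We must show that $D\le C_\varepsilon$.

Choose a box containing $J\ge\frac12D\xi^{1+\varepsilon}b$ lines. The substitution $(x,y)\mapsto(x-x_0,\ y-ax-y_0)$ preserves (a), (b) and the class of boxes. We may thus assume that these $J$ lines have $\|x\|\le\xi$ and $\|y\|\le b$. By (a), $J\le C\xi^2$, so

$$D\le C\xi^{1-\varepsilon}/b. \tag{8}$$

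Partition the $J$ lines into *cells* according to the square of a grid of side $b$ that contains $(x(0),x(1))$. Let $J_k$ be the number of lines in cell $k$, and let $U_k$ be the union of their tubes.

*The sets $U_k$ have bounded overlap.* Suppose that two tubes meet at time $t$ and that $|\dot x-\dot x'|>2b$. Then $x=x'$ at a time within $1/b$ of $t$. Since $|\dot y-\dot y'|\le4b$, we have $|y-y'|\le6$ at that time, which contradicts (b). Tubes that meet therefore satisfy $\|x-x'\|\le2+2b\le4b$, and

$$\sum_k|U_k|\le C\Big|\bigcup_kU_k\Big|\le C\xi b. \tag{9}$$

*A convex set $V$ contains at most $CDb^\varepsilon|V|$ tubes of one cell.* We may replace $V$ by the convex hull of those tubes. Let $S$ be its section at $t=1/2$. Cones over $S$ with vertices at $t=0$ and $t=1$ give $|V|\ge|S|/3$.

The $X$-extent $\xi'$ of $S$ satisfies $2\le\xi'\le b+2$. Let $a$ be the slope of a segment joining a leftmost and a rightmost point of $S$. Let $b'\ge2$ be the extent of $Y-aX$ on $S$. The two extreme triangles on that segment give $|S|\ge\xi'b'/2$.

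Now let $p,p'$ be two of the lines in $V$. The points $\frac12(p(0)+p'(1))$ and $p'(\frac12)$ belong to $S$, so $p(0)-p'(0)\in2(S-S)$. The same holds at $t=1$. All these lines thus lie in a $(2\xi',2b')$-box. Their number is at most $CD\xi'^{1+\varepsilon}b'\le CDb^\varepsilon|V|$, as claimed.

Apply Lemma 5 with exponent $\varepsilon^2$ to each cell, after subtracting a common affine function from its $x$'s. This gives $|U_k|\ge c_\varepsilon b^{-\varepsilon-\varepsilon^2}J_k/D$. Summing and using (9),

$$C\xi b\ \ge\ c_\varepsilon b^{-\varepsilon-\varepsilon^2}\,\xi^{1+\varepsilon}b.$$

Hence $\xi\le C_\varepsilon b^{1+\varepsilon}$. Now (8) yields $D\le C_\varepsilon b^{-\varepsilon^2}\le C_\varepsilon$. ∎

**Proposition 3.** *For the speeds $s_i=1+\sigma i/N$ and every $\varepsilon\in(0,1)$, we have $W(s)+1\ge c_\varepsilon\Phi^{1-\varepsilon}$.*

*Proof.* Consider a safe motion that, after a time shift, stays within distance $w$ of $\mathcal P$ for all $t\ge0$. We may assume $\Phi\ge1$ and $w\le\Phi$. Use the coordinates (3) on $\mathcal P$.

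*The corridor nearly fixes the rates of progress.* By (3), $|\ddot y_i|\le4/R$. Landau's inequality $\|\dot y\|_\infty^2\le4\|y\|_\infty\|\ddot y\|_\infty$ on a half-line gives $\dot y_i^2\le16\Phi/R$. So each robot keeps one direction of travel, and

$$|\dot x_i|=s_i+O(\Phi/R). \tag{10}$$

Let $M=\lfloor\Phi^2L/(C_1\sigma\tau)\rfloor$, with $C_1$ a large absolute constant. Assumption 1 makes $M$ large. The two terms in $\Phi$ give $M\le N$ and $\sigma/M\ge C_1\Phi/R$.

Select every $\lceil N/M\rceil$-th robot, and keep those traveling in the more common direction. Reversing $x$ if necessary, we take this direction to be positive. We obtain $M'\ge M/8$ robots whose speeds differ by at least $\sigma/M$. By (10), any two of them satisfy

$$\tfrac12\le\frac{\dot x_i-\dot x_j}{s_i-s_j}\le\tfrac32. \tag{11}$$

*At some time the robots are well spread.* Put $\tau_0=\tau/10$ and $\eta=\sigma\tau_0/\Phi$. Call a pair *bad* at time $t$ if $d(x_i,x_j)\le\eta$ and $|s_i-s_j|\tau_0\le2\eta$.

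Each robot has at most $4M/\Phi$ partners satisfying the second condition. By (11), a pair satisfies the first for a long-run fraction of time at most $6\eta/L$. The long-run mean number of bad pairs is thus at most

$$M'\cdot\frac{4M}{\Phi}\cdot\frac{6\eta}{L}\le\frac{2.4M'}{C_1}\le\frac{M'}4.$$

Choose $t_0\ge\tau_0$ with at most $M'/2$ bad pairs, and discard one robot from each. Some arc $[x_*,x_*+\sigma\tau_0]$ then contains at least $(M/16)\sigma\tau_0/L\ge c\Phi^2$ of the remaining robots at time $t_0$.

*These robots define a family of lines.* Put

$$\bar x_i(t)=x_i(t_0)+s_i\tau_0t,\qquad\bar y_i(t)=y_i(t_0)+\dot y_i(t_0)\tau_0t.$$

For $t\in[-1,2]$, these differ from the true coordinates at time $t_0+\tau_0t$ by at most $C\Phi/\tau\le0.01$ and $0.08$, respectively. In the corridor, $\|p_i-p_j\|\le2d(x_i,x_j)+|y_i-y_j|$. Safety therefore forces $|\bar y_i-\bar y_j|\ge0.8$ whenever $\bar x_i=\bar x_j$.

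It follows that the lines

$$\Big(\frac{\bar x_i(t)-x_*-\tau_0t}{\eta},\ 20\,\bar y_i(t)\Big)$$

satisfy (b). They satisfy (a) because no bad pair remains. Their two components have norms at most $2\Phi$ and $20(w+1)$. Lemma 6 gives $c\Phi^2\le C_\varepsilon\Phi^{1+\varepsilon}(w+1)$. ∎

We can now answer Problem 1.

**Theorem 1 (Corridor width of a constant-speed swarm).** *Under Assumption 1, let $0<\sigma\le1$ and $N\le L^2$. For every $\varepsilon\in(0,1)$,*

$$c_\varepsilon\Big(1+\Phi^{1-\varepsilon}+\frac NL\Big)\ \le\ W+1\ \le\ C\Big((1+\Phi)\log^4R+\frac NL\log R\Big).$$

*If also $N\ge(1+\Psi)L\log^2R$, then $cN/L\le W(s)+1\le CN/L$ for every choice of speeds, and this order is attained with all overtakes on the outside.*

*Proof.* Suppose that the robots are within distance $w$ of $\mathcal P$. The discs of radius $1/2$ around them are disjoint and lie in a set of area at most $2L(w+\frac12)+\pi(w+\frac12)^2$. Since $N\le L^2$, this gives $w+1\ge cN/L$ for any speeds. Combine this with Propositions 1, 2 and 3. ∎

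**Remark 2 (The regimes).** Since $\Phi\le R^{1/6}$ and $\varepsilon$ is arbitrary, the two bounds differ by a factor $R^{o(1)}$. For $\sigma=1$ and $L=R^{1+o(1)}$, they give the following.

| Number of robots | $W+1$, up to $R^{o(1)}$ |
|---|---|
| $N\le R^{1/2}$ | $1$ |
| $R^{1/2}\le N\le R^{5/6}$ | $N^{1/2}R^{-1/4}$ |
| $R^{5/6}\le N\le R^{7/6}$ | $R^{1/6}$ |
| $R^{7/6}\le N\le R^2$ | $N/R$ |

In the same setting, Proposition 1 shows that robots with arbitrary speeds in $[1,2]$ can fill a constant fraction of a corridor of width $R^{1/4+o(1)}$. Such a corridor is far too narrow for any of them to turn around.

## V. Conclusion

For gently curved convex paths and worst-case speeds, we have determined the corridor that a swarm without brakes needs, up to factors $R^{o(1)}$. The room needed for overtaking grows like the square root of the swarm size and then saturates. Large swarms are limited essentially by their area alone.

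The result is a scaling law, and its constants are not tuned for practice. The formations use designed initial states, a common clock and exact execution of the lateral profiles. We have not shown that a purely reactive controller such as that of [1] attains these widths, nor whether the plateau can be attained throughout by overtaking only on the outside.

## References

[1] J. Bautista and H. García de Marina, "Behavioral-based circular formation control for robot swarms," arXiv:2309.09101, 2023.

[2] G. S. Seyboth, J. Wu, J. Qin, C. Yu and F. Allgöwer, "Collective circular motion of unicycle type vehicles with nonidentical constant velocities," *IEEE Trans. Control of Network Systems*, 2014.

[3] H. García de Marina, Z. Sun, M. Bronz and G. Hattenberger, "Circular formation control of fixed-wing UAVs with constant speeds," arXiv:1703.07736, 2017.

[4] Y. Xu, J. Bautista, J. Hinojosa and H. García de Marina, "Distributed oscillatory guidance for formation flight of fixed-wing drones," *Proc. IEEE/RSJ IROS*, 2025.

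[5] Z. Xiao, T. Teng, W. Yao, H. Zhang, X. Wang and Y. Wang, "Distributed safe cooperative vector field for trajectory curvature constrained multi-robot systems," arXiv:2609.15266, 2026.

[6] M. Feurgard, G. Hattenberger, N. Durand and S. Lacroix, "Safe and wind-aware synchronous path planning for a fleet of fixed-wing constant speed aircraft," arXiv:2603.21789, 2026.

[7] V. Sharma, M. Savchenko, E. Frazzoli and P. G. Voulgaris, "Transfer time complexity of conflict-free vehicle routing with no communications," *Int. J. Robotics Research*, 2007.

[8] S. Karaman and E. Frazzoli, "High-speed flight in an ergodic forest," *Proc. IEEE ICRA*, 2012.

[9] H. Wang and J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions," arXiv:2502.17655, 2025.

[10] L. Guth, H. Wang and J. Zahl, "A streamlined proof of the Kakeya set conjecture in $\mathbb R^3$," arXiv:2601.14411, 2026.

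[11] J. M. Hammersley, "A few seedlings of research," *Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1972.

[12] D. E. Knuth, *The Art of Computer Programming*, vol. 3, 2nd ed., Section 5.3.4. Addison-Wesley, 1998.
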